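\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\Ahat}{\hat{A}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bU}{{\bf U}}
\newcommand{\Xt}{\tilde{X}}
\newcommand{\IND}{{\mathbb I}}
\def\qed{\hfill$\Box$\par\medbreak}

\title{Lossy Compression with a Single Random Database:\\
Mixing Is Needed Only for the Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HYB algorithm of Gioran and Kontoyiannis replaces Shannon's random codebook by the overlapping windows of one random string, the database, and it is optimal for memoryless sources. We ask whether this replacement remains valid for finite-alphabet sources with memory, where the database is a sample path of a reproduction process that is not known to be mixing. It is shown that a mixing condition on the source suffices. If the source is a stationary coding of an i.i.d.\ process and the reproduction process is jointly ergodic with it, then almost every database attains the distortion of the pair at every rate above its mutual information rate. For functions of irreducible aperiodic finite-state Markov chains, the database need not even be ergodic: With variable-length pointers into a sample path of any optimal reproduction process, blocks of length $\ell$ can be described with expected distortion $D+O(1/\ell)$ at expected rate at most $R(D)+(8\log\ell+O(1))/\ell$. This follows from a nonasymptotic channel simulation bound, in which the usual independent candidates are replaced by the windows of a stationary process. Lastly, a source with trivial tail is constructed for which a codebook drawn from the optimal reproduction process is optimal, while a database drawn from it fails at every rate, along a sequence of blocklengths.
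\end{abstract}

\noindent
{\small {\bf Keywords --- } Lossy data compression, sources with memory, fixed database, waiting times, channel simulation, redundancy}

\section{Introduction}

A random codebook works because its codewords are independent. If one of them matches the message with probability $p$, then about $1/p$ of them are enough to find a match. Pattern-matching compressors use instead the windows of a single long string, and, since the work of Wyner and Ziv \cite{WZ}, they have been analyzed by showing that these windows behave almost like independent trials.

This approach requires the database to forget its past. For approximate matching it has been carried out for memoryless databases and under various mixing conditions; see \cite{LS}\cite{YK}\cite{DK99}\cite{chi}\cite{CRV}\cite{harrison} and the survey \cite{DK02}. Abadi and Saussol \cite{AS} obtain exponential laws for hitting times in $\alpha$-mixing processes, and Cristadoro et al.\ \cite{CDJR} treat exact matching under a decoupling condition. In each case the hypothesis is placed on the process being searched. Shields \cite{shields} and Marton and Shields \cite{MS} study message and database with a common law, and the examples in \cite{shields} show that ergodicity alone is then insufficient.

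Our question comes from the hybrid (HYB) algorithm of Gioran and Kontoyiannis \cite{GK}. They take the scheme of Gupta, Verd\'u and Weissman (GVW) \cite{GVW}, which encodes blocks of length $\ell$ with $2^{\ell R}$ independent codewords, and replace the codebook by the windows of one string drawn from the optimal reproduction distribution. For memoryless sources they prove that this preserves optimality while dividing the memory by about $\ell$. {\em Can the same replacement be made when the source has memory?}

The string should now be a sample path of the optimal reproduction {\em process}. But that process is defined only through a minimization, and even for Markov sources we know of no result that establishes a mixing condition for it at general distortion levels. Nor should mixing be expected to pass from source to reproduction. In the Gaussian analog, the optimal reproduction of a Gauss-Markov source at high distortion is band-limited \cite{berger}, and hence determined by its remote past.

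We therefore give up the idea that the windows are nearly independent. Imagine that the database was produced as the reproduction of a second, unseen realization of the source. Then each window of the database matches the corresponding window of that realization. When the rate exceeds the mutual information rate, a small fraction of the database windows does the same job nearly as well. Writing down these few windows takes a vanishing number of bits per symbol. If the {\em source} is mixing, so short a list cannot be tailored to one realization, and it must work equally well on the actual message.

The ingredients of this argument have precedents. The windows are selected greedily, as in maximal-code proofs of coding theorems \cite{CK}. The last step is an instance of Occam's razor \cite{occam}, and it is related to the counting argument of Ornstein and Weiss \cite{OW} for blocks of logarithmic length.

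Section~2 describes the algorithms for sources with memory. In Section~3, Theorem~1 shows that HYB works with almost every database, whenever the source is a stationary coding of an i.i.d.\ process and the reproduction process is jointly ergodic with it. Theorem~2 is a nonasymptotic bound for arbitrary stationary pairs, in which only the mixing coefficients of the source appear. For finite-state, irreducible and aperiodic Markov and hidden Markov sources, Theorem~3 deduces a redundancy of order $(\log\ell)/\ell$ with variable-length pointers. In Section~4, Theorem~4 shows that a trivial tail is not enough as a condition on the source. Section~5 lists some questions left open, and all proofs are in the appendix.

\section{The GVW and HYB algorithms for sources with memory}

\subsection{The setting}

All processes are two-sided, and logarithms are in base 2. The source $X=\{X_n\}$ is stationary with finite alphabet $A$, and the reproduction alphabet $\Ahat$ is also finite. The distortion measure is normalized so that $\rho:A\times\Ahat\to[0,1]$, and $\min_y\rho(x,y)=0$ for each $x$. We write $\rho_\ell(x_1^\ell,y_1^\ell)=\ell^{-1}\sum_{i=1}^\ell\rho(x_i,y_i)$.

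A {\em pair} is a jointly stationary process $(X,Y)$, where $X$ is the source and the {\em reproduction process} $Y$ takes values in $\Ahat$. Its {\em distortion} is $E\rho(X_1,Y_1)$ and its {\em information rate} is $I=h(X)-h(X|Y)$. Here $h$ denotes entropy rate and,
\begin{equation}
h(X|Y)=h(X,Y)-h(Y)=\inf_n\frac1nH(X_1^n|Y_1^n)=H(X_1|X_{-\infty}^0,Y).
\label{eq:cond}
\end{equation}
Conditioning on $Y$ always means conditioning on the whole process.

The rate-distortion function $R(D)$ is the infimum over $\ell$ of the normalized $\ell$th order rate-distortion functions. For an ergodic source it is also the infimum of $I$ over pairs with distortion at most $D$, and for $D>0$ ergodic pairs give the same infimum \cite{GNO}\cite{gray}. The set of pairs is weakly compact, and $I$ is lower semicontinuous on it by (\ref{eq:cond}), so some pair attains $R(D)$. Such a pair is called {\em optimal at level $D$}. It need not be unique or ergodic.

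Writing $\|\cdot\|$ for total variation distance, with values in $[0,1]$, the mixing coefficients of the source are,
$$\beta(g)=E\big\|\Pr\{X_{g+1}^\infty\in\cdot\,|X_{-\infty}^0\}-\Pr\{X_{g+1}^\infty\in\cdot\,\}\big\|,\qquad g\geq0.$$
Three classes of sources will appear, each contained in the next \cite{ornstein}. A {\em hidden Markov source} is a letter-by-letter function of a stationary, irreducible, aperiodic, finite-state Markov chain; for these $\beta(g)$ decays exponentially. A {\em B-process} is a stationary coding of an i.i.d.\ process; this class includes every source with $\beta(g)\to0$. A {\em K-process} is one whose tail $\sigma$-field is trivial.

Throughout, the message to be compressed is a copy $\Xt$ of the source, {\em independent} of the pair $(X,Y)$. It is encoded in consecutive blocks of length $\ell$, so by stationarity it suffices to consider the first block.

\subsection{The GVW algorithm}

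Given a pair and a rate $R$, the codebook consists of $\lfloor2^{\ell R}\rfloor$ independent copies of $Y_1^\ell$, and each block is described by the index of a nearest codeword. If the pair is ergodic, its distortion is at most $D$, and $R>I$, then the classical random coding argument \cite{berger} shows that the expected distortion is at most $D+o(1)$ as $\ell\to\infty$.

\subsection{The HYB algorithm}

Write $\bX_i=X_i^{i+\ell-1}$ and $\bY_i=Y_i^{i+\ell-1}$. The database is the single string $Y_1^m$, with $m=\lfloor2^{\ell R}\rfloor+\ell-1$. Each block is described by the position $j\leq2^{\ell R}$ of a nearest window $\bY_j$.

We also use a {\em variable-length} version with the same database. Let $K=\lfloor\ell R\rfloor$. An {\em encoder} is a possibly randomized rule which, given $\Xt_1^\ell$ and $\bY_1,\ldots,\bY_{2^K}$, chooses integers $1\leq k\leq K$ and $1\leq J\leq2^k$. It sends $k$ and then $J$, in $\lceil\log K\rceil+k$ bits altogether, and the decoder outputs $\bY_J$.

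\section{The performance of a single database}

The first result gives HYB the guarantee just stated for GVW, with no assumption on the reproduction process beyond joint ergodicity.

\medskip\noindent
{\bf Theorem 1. }{\sc [HYB Optimality] }
Let the source be a B-process, and let $(X,Y)$ be an ergodic pair with information rate $I$ and distortion at most $D$. Then, for every $R>I$,
$$\limsup_{\ell\to\infty}\;\min_{1\leq j\leq2^{\ell R}}\rho_\ell(\Xt_1^\ell,\bY_j)\leq D\qquad\mbox{w.p.1.}$$
In particular, for almost every realization of $Y$, the expected distortion of HYB at rate $R$ is at most $D+o(1)$.

\medskip\noindent
{\bf Remarks. }

1. Thus HYB attains distortion $D$ at rate $R(D)+\gamma$ with any ergodic pair that has distortion at most $D$ and $I<R(D)+\gamma$. The factor of about $\ell$ saved in memory in \cite{GK} is retained, and one sample path serves all blocklengths.

2. For $D'>D$, let $W_\ell$ be the first $j\geq1$ with $\rho_\ell(\Xt_1^\ell,\bY_j)\leq D'$. The theorem gives $\limsup\ell^{-1}\log W_\ell\leq I$ w.p.1. For $Y=X$ and Hamming distortion, this is the approximate-match theorem of Marton and Shields \cite{MS}.

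3. The results for mixing databases cited in the Introduction are complementary to Theorem~1. Many of them allow any ergodic source, and they identify the exact exponent of $W_\ell$, which for a mismatched database can be well below $I$.

\medskip

Next we give a bound at finite blocklength. Let $P$ be the law of $\bX_1$, and define the information densities,
$$\imath_i=\log\frac{\Pr\{\bX_i=x\,|\,Y\}}{P(x)}\bigg|_{x=\bX_i}.$$
The theorem says that a pointer slightly longer than $\imath_1$ bits can reproduce the entire joint law of a source block and its reproduction.

\medskip\noindent
{\bf Theorem 2. }{\sc [Channel Simulation from One Sample Path] }
Let $(X,Y)$ be any pair, let $\ell,K\geq1$ and $g\geq0$ be integers, and let $0<\epsilon<1$. Put,
$$\Delta=\log\frac{(\ell+g)K^2(2K+\ell\log|\Ahat|)}{\epsilon^3},\qquad\kappa=\lceil\imath_1^++\Delta\rceil.$$
There is an encoder, with $J\leq2^k\leq2^K$, for which the total variation distance between the laws of $(\Xt_1^\ell,\bY_J,k)$ and $(\bX_1,\bY_1,\kappa)$ is at most,
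$$2\epsilon+\beta(g)+\Pr\{\kappa>K\}.$$

\noindent
{\bf Remarks. }

1. With independent candidates in place of the windows $\bY_j$, a channel can be simulated exactly at a cost equal to the mutual information plus a logarithmic term \cite{HJMR}\cite{LE}; see \cite{FHAL} for recent refinements. Theorem~2 drops the independence. In exchange the simulation is approximate, and $\imath_1$ is conditioned on all of $Y$ rather than on $\bY_1$.

2. The term $\beta(g)$ cannot be removed, even for B-processes. Without it, the choice $Y=X$ would give exact matches within $2^{\ell(h(X)+o(1))}$ windows, contrary to an example of Shields \cite{shields}.

\medskip

For hidden Markov sources, $E\imath_1$ exceeds $\ell I$ by at most a constant, and this leads to a redundancy bound. Let $D_-$ be the smallest $d\in[0,D]$ such that $R(\cdot)$ is affine on $[d,D]$. Thus $D_-=D$, unless the curve has a straight piece immediately to the left of $D$.

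\medskip\noindent
{\bf Theorem 3. }{\sc [Redundancy for Hidden Markov Sources] }
Consider a hidden Markov source and any pair, ergodic or not, with information rate $I$ and distortion at most $D$. Let the database have length $\lfloor2^{\ell R}\rfloor+\ell-1$, where either:

(a) $R>\log|A|$; or

(b) the pair is optimal at level $D$, with $D>0$ and $R(D)>0$, and $R>R(D_-)$.

\noindent
Then, for all $\ell\geq C$, variable-length HYB has an encoder with,
$$\mbox{expected rate}\leq I+\frac{8\log\ell+C}{\ell},\qquad
\mbox{expected distortion}\leq D+\frac{C}{\ell}.$$
The expectations are over the message, the database and the encoder's randomness. The constant $C$ depends on the source, $\rho$, $R$ and, in case (b), $D$. It does not depend on the pair.

\medskip\noindent
{\bf Remarks. }

1. For an optimal pair $I=R(D)$, so the redundancy is $O((\log\ell)/\ell)$. This is the order obtained with independent codewords. It is unavoidable already for regular memoryless sources \cite{ZYW}\cite{fan}.

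2. The encoder in the proof depends on the law of the pair. But for any $\lambda\geq0$, the deterministic rule that minimizes $k+\lambda\ell\rho_\ell(\Xt_1^\ell,\bY_J)$ does at least as well in terms of rate plus $\lambda$ times distortion, and it uses nothing except the message and the database.

\section{A source for which the database fails}

GVW works for every ergodic source, so one might hope that the same is true of HYB. In fact, Theorem~1 does not even extend to K-processes.

\medskip\noindent
{\bf Theorem 4. }{\sc [Separation of HYB from GVW] }
For every $D\in(0,1/4)$ there is a K-process on a finite alphabet $A=\Ahat$ such that, under Hamming distortion:

(a) The optimal pair at level $D$ is unique and ergodic. Hence GVW with this pair attains distortion $D$ at every rate above $R(D)$.

(b) For this pair, along a sequence of blocklengths $\ell\to\infty$,
$$\Pr\Big\{\min_{1\leq j\leq2^{\ell^2}}\rho_\ell(\Xt_1^\ell,\bY_j)\geq1-2D\Big\}\to1.$$

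\medskip

So for small $D$, at these blocklengths and at any fixed rate, HYB gets almost every symbol wrong. Negative results on waiting times go back to Shields \cite{shields}. The construction here combines Feldman's patterns \cite{feldman} with a random change of speed, of the kind studied by Meilijson \cite{meilijson}, and with additive noise that identifies the optimal pair.

\section{Conclusions and Extensions}

Replacing a codebook by a database, as proposed in \cite{GK}, does not depend on the windows of the database being nearly independent. For B-processes and ergodic pairs it costs nothing to first order. For hidden Markov sources, variable-length pointers keep the redundancy logarithmic, however slowly the reproduction process mixes. For some K-processes the replacement fails.

Several questions are left open. We do not expect the constant 8 in Theorem~3 to be the best possible, and we have not characterized the sources for which the conclusion of Theorem~1 holds. The proofs count lists of windows, so continuous alphabets, including the Gaussian example of the Introduction, need a further argument. Finally, the results say nothing about how to compute or sample an optimal reproduction process.

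\section*{Appendix}

For a function $f$ on $A^\ell$ write $Pf=\sum_xP(x)f(x)$. If $f\geq0$, possibly depending on $Y$, the definition of $\imath_i$ gives, for every real $t$,
\begin{equation}
E\big[f(\bX_i)\,\IND_{\{\imath_i\leq t\}}\,\big|\,Y\big]\leq2^t\,Pf.
\label{eq:change}
\end{equation}

\subsection*{Proof of Theorem 1.}

We need two lemmas, both of which are used again for Theorem~2. The first selects a few windows that can stand in for all the others.

\medskip\noindent
{\bf Lemma 1. }
Let $c:A^\ell\times\Ahat^\ell\to[0,1]$, $\theta>0$, and $y_1,\ldots,y_M\in\Ahat^\ell$. There is a set $S\subset\{1,\ldots,M\}$ with $|S|\leq M/\theta$ such that the functions,
$$f_i(x)=\min\{c(x,y_j):j\in S,\ j\geq i\},\qquad\min\emptyset=1,$$
satisfy $P[f_i-c(\cdot,y_i)]^+\leq\theta/M$ for all $1\leq i\leq M$.

\medskip\noindent
{\em Proof. }
Start from $f_{M+1}\equiv1$ and examine $i=M,M-1,\ldots,1$. Put $i$ in $S$ exactly when $P[f_{i+1}-c(\cdot,y_i)]^+>\theta/M$. If $i\notin S$, then $f_i=f_{i+1}$ and the required bound holds. If $i\in S$, then $f_i\leq c(\cdot,y_i)$, so it holds again, and $Pf_i<Pf_{i+1}-\theta/M$. Since $Pf_1\geq0$, the second case occurs at most $M/\theta$ times.
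\qed

The second is a standard uniform deviation bound.

\medskip\noindent
{\bf Lemma 2. }
Let ${\cal F}$ be a finite, nonrandom family of sequences $(f_1,\ldots,f_N)$ of functions $A^\ell\to[0,1]$. For every $g\geq0$,
$$E\max_{\cal F}\frac1N\sum_{i=1}^N\big[Pf_i-f_i(\bX_i)\big]\leq\beta(g)+\sqrt{\frac{(\ell+g)\ln|{\cal F}|}{2N}}.$$

\noindent
{\em Proof. }
Split $\{1,\ldots,N\}$ into residue classes modulo $\ell+g$, of sizes $N_a$. Within one class, successive windows are separated by $g$ symbols. Couple the conditional law of each window, given the earlier ones in its class, maximally with $P$, as in \cite{berbee}. This produces i.i.d.\ blocks $\bX_i^*$ with law $P$ and $\Pr\{\bX_i^*\neq\bX_i\}\leq\beta(g)$.

By Hoeffding's lemma, for each member of ${\cal F}$ the sum of $Pf_i-f_i(\bX_i^*)$ over the class is sub-Gaussian with variance parameter $N_a/4$. So the expected maximum of the original sums over the class is at most $N_a\beta(g)+\sqrt{N_a\ln|{\cal F}|/2}$. Add over the classes and apply the Cauchy-Schwarz inequality.
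\qed

We now prove the theorem. By Ornstein's theorems \cite{ornstein}, a finite-alphabet B-process is isomorphic to a finite-alphabet i.i.d.\ process $U$; that is, each of $X$ and $U$ is a stationary coding of the other. Then $(U,Y)$ is ergodic and has information rate $I$, and $\Xt$ is the coding of a copy $\tilde U$ of $U$ that is independent of $Y$. In this proof $P$, $\imath_i$, (\ref{eq:change}) and the lemmas all refer to $U$ and its windows $\bU_i$, for which $\beta(0)=0$.

Given $\delta>0$, choose $r$ and a function $\phi$ with $\Pr\{\phi(U_{-r}^r)\neq X_0\}\leq\delta$, and let,
$$c(u,y)=\frac1\ell\sum_{t=r+1}^{\ell-r}\rho\big(\phi(u_{t-r}^{t+r}),y_t\big).$$
Put $N=\lfloor2^{\ell R}\rfloor$, $\eta=(R-I)/3$, $\theta=2^{\ell\eta}$, and $d_\ell(u)=\min_{1\leq j\leq N}c(u,\bY_j)$.

Apply Lemma~1 to $\bY_1,\ldots,\bY_N$. The resulting sequence $(f_i)$ is determined by the list $\{(j,\bY_j):j\in S\}$. Hence it lies in the nonrandom family ${\cal F}$ generated by all lists with at most $N/\theta$ entries, and $|{\cal F}|\leq(N|\Ahat|^\ell+1)^{N/\theta}$. Since $d_\ell\leq f_i\leq1$ for each $i$, we have $Pd_\ell\leq T_1+T_2+T_3+T_4$, where,
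\begin{align*}
T_1&=\max_{(f_i')\in\cal F}\frac1N\sum_{i=1}^N[Pf'_i-f'_i(\bU_i)],\\
T_2&=\frac1N\sum_{i=1}^N[f_i(\bU_i)-c(\bU_i,\bY_i)]^+\,\IND_{\{\imath_i\leq\ell(I+\eta)\}},\\
T_3&=\frac1N\sum_{i=1}^N\IND_{\{\imath_i>\ell(I+\eta)\}},\qquad
T_4=\frac1N\sum_{i=1}^Nc(\bU_i,\bY_i).
\end{align*}
The empty list shows that $T_1\geq0$, and Lemma~2 gives $ET_1=O(\ell2^{-\ell\eta/2})$. By (\ref{eq:change}) and Lemma~1, $ET_2\leq2^{\ell(I+\eta)}\theta/N=O(2^{-\ell\eta})$. Both bounds are summable in $\ell$, so $T_1,T_2\to0$ w.p.1.

The Shannon-McMillan-Breiman theorem and its conditional version \cite[Appendix~B]{down} state that the probability of the observed block $\bU_1$, and its conditional probability given $Y$, decay w.p.1 with exponents $h(U)$ and $h(U|Y)$. Thus $\imath_1/\ell\to I$ w.p.1. Let $B_L$ be the event that $\imath_1>\ell(I+\eta)$ for some $\ell\geq L$, so that $\Pr(B_L)\to0$. For $\ell\geq L$, the term $T_3$ is at most the average of $\IND_{B_L}$ over $N$ shifts of $(U,Y)$. By the ergodic theorem $\limsup T_3\leq\Pr(B_L)$ for every $L$, so $T_3\to0$ w.p.1. The ergodic theorem also gives,
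$$\limsup_{\ell\to\infty}T_4\leq\lim_{\ell\to\infty}\frac1N\sum_{t=1}^{N+\ell}\rho\big(\phi(U_{t-r}^{t+r}),Y_t\big)\leq D+\delta\qquad\mbox{w.p.1.}$$
Therefore $\limsup Pd_\ell\leq D+\delta$ for almost every $Y$.

Changing one letter of $u$ changes $d_\ell(u)$ by at most $(2r+1)/\ell$. McDiarmid's inequality, applied conditionally on $Y$, and the Borel-Cantelli lemma give $d_\ell(\tilde U_1^\ell)-Pd_\ell\to0$ w.p.1. Finally, for every $y\in\Ahat^\ell$,
$$\rho_\ell(\Xt_1^\ell,y)\leq c(\tilde U_1^\ell,y)+\frac{2r}{\ell}+\frac1\ell\sum_{t=1}^\ell\IND_{\{\Xt_t\neq\phi(\tilde U_{t-r}^{t+r})\}},$$
and the last average has a limit no greater than $\delta$. The upper limit in the theorem is thus at most $D+2\delta$, and $\delta$ was arbitrary. The statement on expected distortion follows by Fatou's lemma, since $\rho$ is bounded.
\qed

\subsection*{Proof of Theorem 2.}

Fix arbitrary functions $c_1,\ldots,c_K:A^\ell\times\Ahat^\ell\to[0,1]$, and set $c_k\equiv1$ for $k>K$. We first show that,
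\begin{equation}
\Phi:=E\min_{1\leq k\leq K}\;\min_{1\leq j\leq2^k}c_k(\Xt_1^\ell,\bY_j)\;\leq\;Ec_\kappa(\bX_1,\bY_1)+2\epsilon+\beta(g).
\label{eq:costs}
\end{equation}
Let $N=2^K$, $b=2K+\ell\log|\Ahat|$ and $\theta=(\ell+g)Kb/\epsilon^2$, so that $2^\Delta=K\theta/\epsilon$. For each $k\leq K$, divide $\{1,\ldots,N\}$ into consecutive intervals of length $2^k$, and apply Lemma~1 to the windows $\bY_j$ in each interval, with cost $c_k$. This gives functions $f_{k,i}$, $1\leq i\leq N$, which depend only on $Y$ and satisfy,
\begin{equation}
P[f_{k,i}-c_k(\cdot,\bY_i)]^+\leq\theta2^{-k}.
\label{eq:local}
\end{equation}
Put $f_i=\min_{k\leq K}f_{k,i}$. We make three estimates.

First, each value $f_{k,i}(x)$ is either 1 or $c_k(x,\bY_j)$ for some $i\leq j<i+2^k$. Since $Y$ is stationary and independent of the message,
\begin{equation}
\Phi\leq E[Pf_i]\qquad\mbox{for every }i.
\label{eq:one}
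\end{equation}

Second, the sequence $(f_i)$ is determined by the list of selected triples $(k,j,\bY_j)$. There are at most $KN/\theta$ of them, taken from a set of size $KN|\Ahat|^\ell\leq2^b-1$. So $(f_i)$ lies in a nonrandom family with $\ln|{\cal F}|\leq KNb/\theta$, and Lemma~2 gives,
\begin{equation}
\frac1N\sum_{i=1}^NE[Pf_i]\leq\frac1N\sum_{i=1}^NEf_i(\bX_i)+\beta(g)+\epsilon.
\label{eq:two}
\end{equation}

Third, let $\kappa_i=\lceil\imath_i^++\Delta\rceil\geq1$. If $\kappa_i>K$, then $f_i\leq1=c_{\kappa_i}$. If $\kappa_i=k\leq K$, then $\imath_i\leq k-\Delta$ and $f_i\leq f_{k,i}$. Hence, by (\ref{eq:change}) and (\ref{eq:local}),
\begin{align}
Ef_i(\bX_i)-Ec_{\kappa_i}(\bX_i,\bY_i)
&\leq\sum_{k=1}^KE\Big\{[f_{k,i}(\bX_i)-c_k(\bX_i,\bY_i)]^+\,\IND_{\{\imath_i\leq k-\Delta\}}\Big\}\nonumber\\
&\leq\sum_{k=1}^K2^{k-\Delta}\theta2^{-k}=\epsilon.
\label{eq:three}
\end{align}
The law of $(\bX_i,\bY_i,\kappa_i)$ does not depend on $i$, so (\ref{eq:one})--(\ref{eq:three}) prove (\ref{eq:costs}).

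Now let $\mu$ be the law of $(\bX_1,\bY_1,\kappa)$, and $\Omega=A^\ell\times\Ahat^\ell\times\{1,\ldots,K\}$. The laws $\nu$ of $(\Xt_1^\ell,\bY_J,k)$ produced by randomized encoders form a compact convex set of distributions on $\Omega$. Choosing a minimizer in the definition of $\Phi$ is one such encoder. So (\ref{eq:costs}) says that, for every $c\in[0,1]^\Omega$,
$$\min_\nu\sum_{\omega\in\Omega}c(\omega)[\nu(\omega)-\mu(\omega)]\leq2\epsilon+\beta(g)+\Pr\{\kappa>K\}.$$
By the minimax theorem, a single $\nu$ satisfies this bound for all $c$. The maximum over $c$ of the sum is $\sum_{\omega\in\Omega}[\nu(\omega)-\mu(\omega)]^+$, and this equals $\|\nu-\mu\|$ because $\nu$ is supported on $\Omega$.
\qed

\subsection*{Proof of Theorem 3.}

None of the implied constants below depends on the pair. Let the underlying chain have $\sigma$ states. The state at time 0 separates $\bX_1$ from $X_{-\infty}^0$, so $H(\bX_1)\leq H(\bX_1|X_{-\infty}^0)+\log\sigma=\ell h(X)+\log\sigma$. By (\ref{eq:cond}), $H(\bX_1|Y)\geq H(\bX_1|X_{-\infty}^0,Y)=\ell h(X|Y)$. Therefore,
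\begin{equation}
E\imath_1\leq\ell I+\log\sigma.
\label{eq:mean}
\end{equation}
Taking $f\equiv1$ in (\ref{eq:change}) gives $\Pr\{\imath_1\leq-t\}\leq2^{-t}$, so also $E\imath_1^+\leq\ell I+O(1)$.

Apply Theorem~2 with $K=\lfloor\ell R\rfloor$, $g=\ell$ and $\epsilon=1/\ell$. Then $\Delta=7\log\ell+O(1)$ and $\beta(g)=O(1/\ell)$, and Lemma~3 below gives $\Pr\{\kappa>K\}=O(1/\ell)$. The total variation distance in Theorem~2 is thus $O(1/\ell)$, which proves the distortion bound. It also gives,
$$Ek\leq E\min\{\kappa,K\}+K\cdot O(1/\ell)\leq\ell I+7\log\ell+O(1).$$
Adding the $\lceil\log K\rceil$ bits that describe $k$ proves the rate bound.
\qed

\noindent
{\bf Lemma 3. }
In either case of Theorem~3 there is an $R'\in(0,R)$, not depending on the pair, with $\Pr\{\imath_1>\ell R'\}=O(1/\ell)$.

\medskip\noindent
{\em Proof. }
In case (a), take $\log|A|<R'<R$. Since $\imath_1\leq-\log P(\bX_1)$, the probability is at most $|A|^\ell2^{-\ell R'}$.

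In case (b), let $-\lambda$ be the left derivative of $R(\cdot)$ at $D$, so that $0<\lambda<\infty$. Put $L(s)=\min_{0\leq d\leq1}[R(d)+sd]$. At $s=\lambda$ the point $D$ is a minimizer and $D_-$ is the smallest one. Hence the right derivative of the concave function $L$ at $\lambda$ is $D_-$.

Let $Q$ be the law of $\bY_1$, and for $s>0$ define,
$$\jmath_s(x)=-\log\sum_yQ(y)2^{-s\ell\rho_\ell(x,y)},\qquad
F_s=\imath_1+s\ell\rho_\ell(\bX_1,\bY_1),\qquad G_s=F_s-\jmath_s(\bX_1).$$
We record three facts.

(i) By the definition of $\imath_1$, $E2^{-G_s}\leq1$. Hence $EG_s\geq0$ and $\Pr\{G_s<-t\}\leq2^{-t}$.

(ii) $P\jmath_s\geq\ell L(s)$. Indeed, let $d$ be the distortion of the test channel $W(y|x)=Q(y)2^{\jmath_s(x)-s\ell\rho_\ell(x,y)}$. Then $P\jmath_s-s\ell d$ is the average relative entropy of $W(\cdot|x)$ with respect to $Q$. This is at least the mutual information across $W$, which is at least $\ell R(d)$.

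(iii) Changing one letter of $x$ changes $\jmath_s(x)$ by at most $s$. McDiarmid's inequality for Markov chains \cite{paulin} then gives $\Pr\{|\jmath_s(\bX_1)-P\jmath_s|>t\}\leq2\exp\{-t^2/(C_0s^2\ell)\}$, with $C_0$ depending only on the chain.

Since the pair is optimal, (\ref{eq:mean}) gives $EF_\lambda\leq\ell L(\lambda)+\log\sigma$. Together with (i) and (ii), this yields $P\jmath_\lambda\leq\ell L(\lambda)+\log\sigma$ and $EG_\lambda\leq\log\sigma$, and hence $EG_\lambda^+=O(1)$.

Fix $s>\lambda$ and $\delta>0$. By Markov's inequality for $G_\lambda^+$ and by (i)--(iii), outside an event of probability $O(1/\ell)$ we have both $F_\lambda\leq\ell(L(\lambda)+\delta)$ and $F_s\geq\ell(L(s)-\delta)$. In that case,
$$\frac{\imath_1}{\ell}=\frac{sF_\lambda-\lambda F_s}{\ell(s-\lambda)}\leq L(\lambda)-\lambda\,\frac{L(s)-L(\lambda)}{s-\lambda}+\frac{s+\lambda}{s-\lambda}\,\delta.$$
Taking $s$ close to $\lambda$ and then $\delta$ small brings the right side arbitrarily close to $L(\lambda)-\lambda D_-=R(D_-)<R$.
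\qed

\subsection*{Proof of Theorem 4.}

Take $A=\Ahat={\mathbb Z}_q$ with $q>17/D$. We first build words that have no long common subsequences, following Feldman \cite{feldman}.

There are $q_k=2^kq$ words of level $k$, all of the same length $n_k$. Those of level 0 are the letters. Given the words $a_1,\ldots,a_{q_k}$ of level $k$ and an integer $r=r_k$, the words of level $k+1$ are,
$$a'_j=\big(a_1^{r^j}a_2^{r^j}\cdots a_{q_k}^{r^j}\big)^{r^{2q_k-j}},\qquad1\leq j\leq2q_k,$$
where exponents denote repetition. Call each $a_s^{r^j}$ a {\em run}. Starting from $C_0=0$, choose the parameters in the following order,
\begin{gather*}
\ell_k=k+1+qC_k,\qquad M_k=2(2^{\ell_k^2}+\ell_k),\\
r_k=\max\{q_k(1+C_k),(k+1)M_k\},\qquad C_{k+1}=4C_k+2n_{k+1}.
\end{gather*}

\noindent
{\bf Lemma 4. }
If $u$ and $v$ are substrings of the periodic extensions of two words of level $k$ with different indices, every common subsequence of $u$ and $v$ has length at most $(4/q)(|u|+|v|)+C_k$.

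\medskip\noindent
{\em Proof. }
We prove the bound with $e_k=\sum_{t<k}2/q_t\leq4/q$ in place of $4/q$. It is trivial for $k=0$. Assume it at level $k$, and let $u,v$ come from $a'_i,a'_j$ with $i<j$. They meet $p_u\leq|u|/(r^in_k)+2$ and $p_v\leq|v|/(r^jn_k)+2$ runs, respectively.

Fix a common subsequence, and group its matched pairs of positions according to the two runs in which they lie. Since the matching preserves order, there are at most $p_u+p_v$ groups, and different groups span disjoint intervals in both $u$ and $v$. By induction, the groups whose two runs have different indices $s$ contribute at most,
$$e_k(|u|+|v|)+C_k(p_u+p_v)\leq(e_k+C_k/r)(|u|+|v|)+4C_k.$$
For the other groups, consider a run of $a_s$ in $v$, and let $u'$ be the interval of $u$ spanned by the positions matched to it. By periodicity, at most $|u'|/q_k+r^in_k$ positions of $u'$ lie in runs of $a_s$. The intervals $u'$ are disjoint, so these groups contribute at most,
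$$|u|/q_k+r^in_kp_v\leq|u|/q_k+|v|/r+2n_{k+1}.$$
Since $(1+C_k)/r\leq1/q_k$, the total is at most $e_{k+1}(|u|+|v|)+C_{k+1}$.
\qed

Let $Z$ be a subsequential weak limit, as $k\to\infty$, of the uniformly shifted periodic extensions of the first word of level $k$. Each word of level $k+1$ uses all words of level $k$ equally often. So the frequency of a fixed string $w$ in $Z_1^n$ is within $O(|w|/n_k+n_{k+1}/n)$ of a number depending only on $w$ and $k$. All empirical frequencies therefore converge to constants, and $Z$ is ergodic.

Let $\{S_n\}$ be a two-sided random walk with $S_0=0$ and steps uniform on $\{1,2\}$. Let $\{V_n\}$ be i.i.d., equal to 0 with probability $1-D$ and otherwise uniform on the nonzero letters. With $Z,S,V$ independent, define the stationary processes,
$$Y_n=Z_{S_n},\qquad X_n=Y_n+V_n\pmod q.$$

To see that $X$ is a K-process, take an event in the future tail of $(Y,V)$, and let $p(z)$ be its probability when $Z$ is replaced by a fixed sequence $z$. The event is invariant under finite permutations of the i.i.d.\ pairs $(S_n-S_{n-1},V_n)$, $n\geq1$. So $p(z)\in\{0,1\}$, by the Hewitt-Savage law. Walks started at 0 and at 1 can be coupled so that they eventually agree, because the difference of two independent walks is a lazy simple random walk. Hence $p$ is shift-invariant, and $p(Z)$ is constant by ergodicity. Thus $(X,Y)$ has trivial tail, which implies both that $X$ is a K-process and that the pair is ergodic.

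For (a), let $(X,Y')$ be any pair with distortion at most $D$, and put $V'=X-Y'$. By (\ref{eq:cond}), and since $D<1-1/q$,
$$h(X|Y')=H\big(V'_1\,\big|\,V'_0,V'_{-1},\ldots,Y'\big)\leq H(V'_1)\leq H(V_1).$$
Equality holds exactly when $V'$ has the law of $V$ and is independent of $Y'$. So $(X,Y)$ is optimal, and every optimal pair has this additive form. The Fourier coefficients of $V_1$ on ${\mathbb Z}_q$ are $1$ and $1-qD/(q-1)\neq0$, so the law of $X$ determines that of $Y'$. This proves uniqueness.

For (b), let $\ell=\ell_k$, and generate the message from independent copies $\tilde Z,\tilde S,\tilde V$, with $\tilde Y_n=\tilde Z_{\tilde S_n}$. In any word of level greater than $k$, the runs of each level-$k$ word occupy a fraction $1/q_k$ of the positions, and each run has length at least $r_k$. Hence, with probability at least,
$$(1-M_k/r_k)^2(1-1/q_k)\to1,$$
the strings $Z_1^{M_k}$ and $\tilde Z_1^{M_k}$ are substrings of the periodic extensions of two level-$k$ words with different indices. [This bound holds for the periodic approximations, and it passes to the limit because the event involves finitely many coordinates.]

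On this event, $\tilde Y_1^\ell$ and each $\bY_j$ with $j\leq2^{\ell^2}$ are subsequences of such substrings of length at most $2\ell$. By Lemma~4 they agree in at most $16\ell/q+C_k\leq17\ell/q$ places. Therefore,
$$\min_{1\leq j\leq2^{\ell^2}}\rho_\ell(\Xt_1^\ell,\bY_j)\geq1-\frac{17}{q}-\frac1\ell\sum_{n=1}^\ell\IND_{\{\tilde V_n\neq0\}}.$$
The last average tends to $D$ and $17/q<D$, which proves (b).
\qed

\begin{thebibliography}{99}

\bibitem{AS} M.~Abadi and B.~Saussol. Hitting and returning into rare events for all alpha-mixing processes. arXiv:1003.4856, 2010.

\bibitem{berbee} H.C.P.~Berbee. {\em Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, Amsterdam, 1979.

\bibitem{berger} T.~Berger. {\em Rate Distortion Theory}. Prentice-Hall, 1971.

\bibitem{occam} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.K.~Warmuth. Occam's razor. {\em Inform.\ Process.\ Lett.}, 24, 1987.

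\bibitem{CRV} J.-R.~Chazottes, F.~Redig, and E.~Verbitskiy. On approximate pattern matching for a class of Gibbs random fields. {\em Ann.\ Appl.\ Probab.}, 16, 2006.

\bibitem{chi} Z.~Chi. The first-order asymptotic of waiting times with distortion between stationary processes. {\em IEEE Trans.\ Inform.\ Theory}, 47, 2001.

\bibitem{CDJR} G.~Cristadoro, M.~Degli Esposti, V.~Jak\v{s}i\'c, and R.~Raqu\'epas. On a waiting-time result of Kontoyiannis: mixing or decoupling? arXiv:2209.09717, 2022.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner. {\em Information Theory: Coding Theorems for Discrete Memoryless Systems}. Academic Press, 1981.

\bibitem{DK99} A.~Dembo and I.~Kontoyiannis. The asymptotics of waiting times between stationary processes, allowing distortion. {\em Ann.\ Appl.\ Probab.}, 9, 1999.

\bibitem{DK02} A.~Dembo and I.~Kontoyiannis. Source coding, large deviations, and approximate pattern matching. {\em IEEE Trans.\ Inform.\ Theory}, 48, 2002.

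\bibitem{down} T.~Downarowicz. {\em Entropy in Dynamical Systems}. Cambridge University Press, 2011.

\bibitem{fan} Y.~Fan. Exact redundancy under average and almost-sure distortion constraints. arXiv:2611.19729, 2026.

\bibitem{feldman} J.~Feldman. New $K$-automorphisms and a problem of Kakutani. {\em Israel J.\ Math.}, 24, 1976.

\bibitem{FHAL} G.~Flamich, S.~Hill, F.~Alajaji, and T.~Linder. Functional information, optimal channel simulation and lossy source coding. arXiv:2611.20279, 2026.

\bibitem{GK} C.~Gioran and I.~Kontoyiannis. Lossy compression in near-linear time via efficient random codebooks and databases. arXiv:0904.3340, 2009.

\bibitem{gray} R.M.~Gray. {\em Entropy and Information Theory}. Springer, 1990.

\bibitem{GNO} R.M.~Gray, D.L.~Neuhoff, and J.K.~Omura. Process definitions of distortion-rate functions and source coding theorems. {\em IEEE Trans.\ Inform.\ Theory}, 21, 1975.

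\bibitem{GVW} A.~Gupta, S.~Verd\'u, and T.~Weissman. Rate-distortion in near-linear time. In {\em Proc.\ IEEE Int.\ Symp.\ Inform.\ Theory}, 2008.

\bibitem{harrison} M.T.~Harrison. The generalized asymptotic equipartition property: Necessary and sufficient conditions. {\em IEEE Trans.\ Inform.\ Theory}, 54, 2008.

\bibitem{HJMR} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan. The communication complexity of correlation. {\em IEEE Trans.\ Inform.\ Theory}, 56, 2010.

\bibitem{LE} C.T.~Li and A.~El Gamal. Strong functional representation lemma and applications to coding theorems. {\em IEEE Trans.\ Inform.\ Theory}, 64, 2018.

\bibitem{LS} T.~{\L}uczak and W.~Szpankowski. A suboptimal lossy data compression based on approximate pattern matching. {\em IEEE Trans.\ Inform.\ Theory}, 43, 1997.

\bibitem{MS} K.~Marton and P.C.~Shields. Almost-sure waiting time results for weak and very weak Bernoulli processes. {\em Ergodic Theory Dynam.\ Systems}, 15, 1995.

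\bibitem{meilijson} I.~Meilijson. Mixing properties of a class of skew-products. {\em Israel J.\ Math.}, 19, 1974.

\bibitem{ornstein} D.S.~Ornstein. {\em Ergodic Theory, Randomness, and Dynamical Systems}. Yale University Press, 1974.

\bibitem{OW} D.S.~Ornstein and B.~Weiss. How sampling reveals a process. {\em Ann.\ Probab.}, 18, 1990.

\bibitem{paulin} D.~Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. {\em Electron.\ J.\ Probab.}, 20, 2015.

\bibitem{shields} P.C.~Shields. Waiting times: Positive and negative results on the Wyner-Ziv problem. {\em J.\ Theoret.\ Probab.}, 6, 1993.

\bibitem{WZ} A.D.~Wyner and J.~Ziv. Some asymptotic properties of the entropy of a stationary ergodic data source with applications to data compression. {\em IEEE Trans.\ Inform.\ Theory}, 35, 1989.

\bibitem{YK} E.-h.~Yang and J.C.~Kieffer. On the performance of data compression algorithms based upon string matching. {\em IEEE Trans.\ Inform.\ Theory}, 44, 1998.

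\bibitem{ZYW} Z.~Zhang, E.-h.~Yang, and V.K.~Wei. The redundancy of source coding with a fidelity criterion, Part one: Known statistics. {\em IEEE Trans.\ Inform.\ Theory}, 43, 1997.

\end{thebibliography}

\end{document}
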